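# Learning Coarse Categories: Why a Bayesian Stops Drawing Distinctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Models of coarse learning take the decision-maker's categories as given. We let her learn them. She faces random menus of classes, each of which is sometimes the only option. She has a full-support prior over partitions of the classes and a Gaussian model of payoffs. She pays nothing for complexity, but overlooks that payoffs vary with the menu. For generic payoffs and overlapping payoff noise, the partitions of which she can become certain, under some nearly optimal policy, are exactly the indifference partitions of valuation equilibria. Our main result assumes that trivial choices carry a large bonus, that every class sometimes faces a rival, and that menu frequencies are generic. Then, for every such prior and every discount factor, an optimizing agent almost surely becomes certain of one particular coarse partition. This partition depends on menu frequencies alone, and need not group alternatives with similar payoffs. Under logit choice and generic payoffs, the threshold sensitivity for this outcome is of order $\sqrt{k/\log k}$ at date $k$.

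**Keywords:** Categorization, Misspecified Learning, Valuation Equilibrium

**JEL Codes:** C11, C73, D83

## 1 Introduction

Theories of coarse reasoning usually begin with a list of categories. When the list is itself explained, the explanation is typically that distinctions are costly or that data are scarce. This suggests that an agent who draws distinctions for free, and has unlimited experience, should end up using every distinction that matters for her payoffs.

We show that she need not. We work in the decision problems of Jehiel and Satpathy (2024). Menus of classes arrive at random, and the agent judges each class by the payoffs it has given her, whatever the menu. Those authors show that if *trivial* menus, which contain a single class, pay a large bonus, then logit learning approaches a steady state whose high-sensitivity limit has ties. Their categories are fixed, and they close by asking how categories are formed and revised.

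Our agent settles that question by Bayes' rule. She has a prior over all partitions of the classes, including the finest. Each partition is the hypothesis that the classes in each of its cells share a mean payoff, observed with Gaussian noise. She may be patient and experiment optimally. We keep her neglect of menus, and we assume that each class is sometimes offered alone. A partition is *learned* if its posterior probability tends to one.

We first characterize what can be learned. For generic payoffs and overlapping noise, such as Gaussian noise, some nearly optimal policy learns a partition with positive probability if and only if its cells are the indifference classes of a valuation equilibrium (Theorem 1). Without a strict equilibrium, the agent therefore never becomes certain that all classes differ. With two classes, she then almost surely becomes certain that they are the same (Theorem 2).

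For any number of classes, we give finitely many inequalities under which *every* nearly optimal policy learns a given partition with positive probability, again with overlapping noise (Theorem 3).

The main result is global (Theorem 4). Suppose that every class sometimes faces a rival, that menu frequencies are generic, and that the bonus on trivial menus is large. Then an optimizing agent almost surely learns one explicit partition, which is not the finest. It does not depend on her prior, her discount factor or the payoffs. It is computed from the menu frequencies, and every partition other than the finest arises for an open set of frequencies. Her categories thus record which alternatives compete with which. She can separate two identical goods while pooling two different ones.

This outcome requires precise optimization (Theorem 5). Take generic payoffs and logit choice with sensitivity $\beta_k\to\infty$. The partition is learned almost surely if $\beta_k/\sqrt{k/\log k}\to\infty$, and with probability zero if this ratio is bounded. Also, for generic payoffs with no strict equilibrium, an agent who adopts the most probable partition and treats the members of each category alike changes her categories forever.

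Bayes' rule penalizes each additional category by a factor of order $\sqrt k$. A distinction therefore survives only if the sample means differ by at least the order $\sqrt{\log k/k}$. Knowing that their difference tends to zero, as a mean-field analysis would show, does not decide the matter. We use the log posterior as a stochastic Lyapunov function instead. However unlikely the agent finds a distinction, she acts on it, because nothing else breaks the tie. The classes she favors are then sampled more often in unrewarding menus, which produces evidence against the distinction.

### 1.1 Literature Review

Valuation equilibrium is due to Jehiel and Samet (2007). The feedback from choices to sampled payoffs, and the large-bonus regime, come from Jehiel and Satpathy (2024). Their revision (Jehiel and Satpathy, 2026) adds a Bayesian foundation, broader convergence conditions and examples of cycles. It holds categories and sensitivity fixed, and lists the revision of categories as open. Satpathy (2026) treats Markov decision problems, also with fixed categories.

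Priors over partitions go back to Hartigan (1990) and Anderson (1991). In economics, coarse categories have been derived from a bound on their number (Fryer and Jackson, 2008), from reasoning costs (Mengel, 2012), and from finite samples (Al-Najjar and Pai, 2014; Mohlin, 2014). None of these is present here. Jehiel and Weber (2024) show that equilibrium play and optimal clustering may be incompatible with any single partition. Theorem 5(ii) is a dynamic relative of that finding and of the paradox of Grossman and Stiglitz (1980).

Our agent is a misspecified Bayesian in the sense of Esponda and Pouzo (2016) and Esponda, Pouzo and Yamamoto (2021). Their best-fit criterion does not separate a partition from its refinements when both fit. What separates them is the Bayesian Occam factor (Schwarz, 1978). Cho and Kasa (2017) and Ba (2026) study competition between models under endogenous data.

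Closest to us is Jin (2026), who shows that a Bayesian favors the simpler and more robust of her best-fitting explanations, and uses this to restrict limit actions. Here choices never converge within a category. The coarse model fits only because the agent keeps switching, and the task is to prove that switching makes the fit close enough.

The partition in Theorem 4 is the familiar density decomposition of a submodular function (Fujishige, 1980; Dutta and Ray, 1989). One step of the proof adapts the Frank–Wolfe approach to computing it (Danisch, Chan and Sozio, 2017).

Section 2 presents the model and the characterization. Section 3 gives examples. Sections 4 and 5 treat two classes and any number of classes. Section 6 concludes.

## 2 Model

### 2.1 Setup

Let $S$ be a set of $n\ge2$ *classes*. These are the finest distinctions the agent can draw, and may be single alternatives. In period $k=0,1,\dots$, a non-empty menu $\omega_k\subseteq S$ is drawn independently from a distribution $p$ with support $\Omega$. Throughout,
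$$p_s:=p(\{s\})>0\quad\text{for all }s\in S.$$

The agent picks $s_k\in\omega_k$ and observes a payoff $r_k$. Given the past and $(\omega_k,s_k)=(\omega,s)$, the payoff has a fixed sub-Gaussian law with mean $\pi_\omega(s)$. Deterministic payoffs are allowed. Noise is *overlapping* if the law for $(\omega,s)$ is always absolutely continuous with respect to the law for $(\{s\},s)$. We assume this only where stated.

A *choice rule* $\sigma$ gives the probability $\sigma^s_\omega$ of picking $s$ from $\omega$. It induces frequencies and average payoffs
$$x_s(\sigma)=\sum_{\omega\ni s} p(\omega)\sigma_\omega^s,\qquad g_s(\sigma)=\frac1{x_s(\sigma)}\sum_{\omega\ni s} p(\omega)\sigma^s_\omega\pi_\omega(s).$$
A *policy* selects a choice rule after each history.

After $k$ periods, let $x_{k,s}$ be the frequency of class $s$, let $v_{k,s}$ be its sample mean payoff, and let $\bar\sigma_k$ be the empirical choice rule. We call $(k,x_k,v_k)$ the *record*. Under any policy, the martingale law of large numbers and the Borel–Cantelli lemma give, almost surely,
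$$x_k-x(\bar\sigma_k)\to0,\qquad v_k-g(\bar\sigma_k)\to0,\qquad |r_k|=O(\sqrt{\log k}).\tag{1}$$
Hence all late histories are *regular*, meaning that $x_{k,s}\ge p_s/2$ and $|v_{k,s}|\le\Pi:=1+\max|\pi|$ for every $s$.

All estimates below refer to regular histories and large $k$, with non-random constants. We write $\mathbb E_k$ for the true expectation given the first $k$ periods, and often drop the index $k$.

### 2.2 Categorization

A *categorization* is a partition $\mathcal Q$ of $S$, and its cells are *categories*. The agent's prior $w_0$ gives every partition positive probability. Given $\mathcal Q$, she believes that the classes in each category $B$ share a mean, $\theta_s=\theta_B$. The $\theta_B$ are independent $N(\mu_B,1/\nu_B)$, with arbitrary $\mu_B$ and $\nu_B>0$.

She believes that class $s$ pays an independent $N(\theta_s,1)$ draw in every menu. Setting this variance to one is a choice of units, and none of our hypotheses depends on units.

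Let $w_k$ be her posterior over partitions, and $m_k$ her posterior mean of $\theta\in\mathbb R^S$. Both depend only on the record. The partition $\mathcal P$ is *learned* if $w_k(\mathcal P)\to1$.

Write $\langle y,y'\rangle=\sum_sx_{k,s}y_sy'_s$. At regular histories the associated norm $\|\cdot\|$ is uniformly equivalent to the maximum norm $|\cdot|$. Let $H_{\mathcal Q}$ be the space of vectors that are constant on each category of $\mathcal Q$. The orthogonal projection $v^{\mathcal Q}$ of $v$ on $H_{\mathcal Q}$ lists the pooled sample means. Put
$$\tau_k=\sqrt{\log k/k},$$
and say that $\mathcal Q$ *fits* if $\|v-v^{\mathcal Q}\|^2\le(n+4)\tau_k^2$.

**Lemma 1.**

*(a) Up to factors bounded above and away from zero,*
$$\frac{w_k(\mathcal Q)}{w_k(\mathcal Q')}\asymp k^{(|\mathcal Q'|-|\mathcal Q|)/2}\exp\Big(\tfrac k2\big(\|v^{\mathcal Q}\|^2-\|v^{\mathcal Q'}\|^2\big)\Big),$$
*where $|\mathcal Q|$ is the number of categories.*

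*(b) Given $\mathcal Q$, the posterior of $\theta$ is Gaussian, with mean $v^{\mathcal Q}+O(1/k)$ and variances $O(1/k)$.*

*(c) A partition that does not fit has odds $O(k^{-2})$ relative to the finest partition. The posterior expectation of $\|\theta-v\|^2$ is $O(\tau_k^2)$, so $m=v+O(\tau_k)$.*

*Proof.* See Section A.1. □

### 2.3 Learning Dynamics

The *shortfall* of picking $s$ from $\omega$ is $\max_{j\in\omega}m_{k,j}-m_{k,s}$. For a given policy, let $\epsilon_k$ be the supremum of the expected shortfall over menus and regular histories of length $k$. The policy is *precise* if $\epsilon_k=o(\tau_k)$. This is what "nearly optimal" means in this paper.

A policy is *optimal* if, after every history and menu, it maximizes the agent's subjective expected discounted payoff for a given discount factor $\delta\in[0,1)$. She treats menus as independent draws from $p$, unrelated to $\theta$. The *logit* policy with sensitivities $\beta_k$ picks $s\in\omega$ with probability proportional to $\exp(\beta_km_{k,s})$.

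**Lemma 2.** *Every optimal policy has $\epsilon_k=O(\tau_k^2)$, and so is precise. The logit policy has $\epsilon_k\le(\log n)/\beta_k$.*

*Proof.* See Section A.2. □

### 2.4 Categories and Valuation Equilibrium

**Definition 1.** A *valuation equilibrium* (VE) is a pair $(\sigma,v)$ such that $v=g(\sigma)$ and $\sigma$ picks only maximizers of $v$ in each menu. Its *indifference partition* consists of the level sets of $v$. It is *strict* if this partition is the finest.

Consider an ordered partition $\mathcal P=(B_1,\dots,B_L)$, with the best category first. Let $\Omega_l$ be the set of menus whose best represented category is $B_l$. For $\omega\in\Omega_l$, write $\omega^*=\omega\cap B_l$. Let $\sigma^{\mathcal P}$ be the rule that picks uniformly from $\omega^*$.

Payoffs are *generic* if the following hold for every $\mathcal P$.

- **(G1)** On the relative interior of each face of the polytope of choice rules, $g$ is transversal to $H_{\mathcal P}$.
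- **(G2)** The coordinates of $g(\sigma^{\mathcal P})$ are distinct.

The payoff $\pi_{\{s\}}(s)$ enters $g_s$ with a positive coefficient and enters no other coordinate of $g$. Hence (G2) excludes finitely many hyperplanes, and (G1) holds for almost every $\pi$ by the parametric transversality theorem.

**Theorem 1.** *Let payoffs be generic and noise overlapping.*

*(i) A partition is learned with positive probability under some precise policy if and only if it is the indifference partition of a VE.*

*(ii) Under any given precise policy, the finest partition is learned with positive probability if and only if a strict VE exists.*

*The "only if" statements do not require overlapping noise.*

*Proof.* See Section A.4. □

The policy in part (i) is built for the equilibrium at hand. Theorems 2–4 hold for every precise policy, and so for every optimal one.

## 3 Illustrations

### 3.1 Example: Two Classes Become One

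Take the example in Section 3.2 of Jehiel and Satpathy (2024). The menus $\{1\}$, $\{2\}$ and $\{1,2\}$ are equally likely. Each trivial menu pays 3. In the binary menu, class 1 pays 2 and class 2 pays 1.

An agent who tosses a fair coin in the binary menu sees averages converging to $8/3$ and $7/3$. By Lemma 1, she learns that the classes differ.

An optimizing agent behaves differently. There is no strict VE, so by Theorem 2 she almost surely becomes certain that the classes are the same. She picks the inferior class in a limiting fraction $2-\sqrt3$ of the binary menus.

### 3.2 Example: The Wrong Pair Is Pooled

Let $S=\{1,2,3\}$. Each trivial menu and the menu $\{1,2\}$ have probability $1/8$, and the menu $\{2,3\}$ has probability $1/2$. Classes 1 and 2 have the same quality, and class 3 has a different one. Payoffs equal quality, plus a large bonus in trivial menus.

By Theorem 4, an optimizing agent almost surely learns the partition $(\{1\},\{2,3\})$. She separates the identical classes and pools the different ones.

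## 4 Decision Trees with Two Classes

With two classes, no condition on the size of the bonus is needed.

**Theorem 2.** *Let $n=2$, let payoffs be generic, and let the policy be precise. If there is no strict VE, then almost surely $\bar\sigma_k$ converges to the unique VE rule and the one-category partition is learned. If there is a strict VE and noise is overlapping, the one-category partition is learned with probability less than one.*

*Proof.* See Section A.5. □

## 5 Decision Trees with Any Number of Classes

### 5.1 Self-Defeating Distinctions Are Abandoned

Fix a partition $\mathcal P$. Let $\hat w$ be the posterior conditioned on the refinements of $\mathcal P$, which include $\mathcal P$ and the finest partition. Define
$$c=v^{\mathcal P},\qquad e=\sum_{\mathcal Q}\hat w(\mathcal Q)\,(v^{\mathcal Q}-c),\qquad X_k=e_{k,s_k}\,(r_k-c_{k,s_k}).$$
The vector $e$ describes the distinctions that the agent still draws within the categories of $\mathcal P$. It is orthogonal to $H_{\mathcal P}$. The variable $X_k$ is positive when the new observation supports these distinctions.

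**Lemma 3.** *Fix $\gamma>0$, $\alpha\in[0,1/2)$ and a deterministic sequence $\eta_k=o(k^{-\alpha}\tau_k)$. Under any policy, almost surely on the event that*
$$\mathbb E_kX_k\le-\gamma|e_k|+\eta_k\quad\text{for all large }k,\tag{2}$$
*we have $1-\hat w_k(\mathcal P)=o(k^{-\alpha})$.*

*Proof.* Let $Y_k=-\log\hat w_k(\mathcal P)\ge0$ and $a_k=|e_k|$. Fix $\rho\in(0,1/4)$ and put $\rho_k=\rho k^{-\alpha}$. We show that eventually $Y_k\le3\rho_k$. Letting $\rho$ decrease to zero along a sequence then proves the lemma.

**Step 1: the increments of $Y$.** Suppose that $(s,r)$ is observed, with $|r|=O(\sqrt{\log k})$. Let $f^{\mathcal Q}$ be the predictive density of $r$ under $\mathcal Q$. By Bayes' rule,
$$Y_{k+1}-Y_k=\log\sum_{\mathcal Q}\hat w(\mathcal Q)f^{\mathcal Q}/f^{\mathcal P}.$$
By Lemma 1(b),
$$\log\frac{f^{\mathcal Q}}{f^{\mathcal P}}=\frac{(r-c_s)^2-(r-v_s^{\mathcal Q})^2}2+O(\tau_k^2)\le X_k+\zeta_{\mathcal Q}+O(\tau_k^2),$$
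where $\zeta_{\mathcal Q}=(v^{\mathcal Q}_s-c_s-e_s)(r-c_s)$ has mean zero under $\hat w$.

Lemma 1(c) gives $c+e=v+O(\tau_k)$. So $\zeta_{\mathcal Q}=O(\tau_k\sqrt{\log k})$ when $\mathcal Q$ fits. The other partitions have total weight $O(k^{-2})$ and satisfy $\zeta_{\mathcal Q}=O(\sqrt{\log k})$. Since $\exp\zeta\le1+\zeta+\zeta^2\exp|\zeta|$,
$$Y_{k+1}-Y_k\le X_k+O(\tau_k^2\log k).\tag{3}$$

**Step 2: doubt about $\mathcal P$ affects choices.** We claim that there are constants $\kappa,C_0>0$ such that
$$Y_k\ge\rho_k\ \Rightarrow\ a_k\ge\kappa\rho_k\tau_k,\qquad\quad Y_k\le1\ \Rightarrow\ a_k\le C_0\tau_k.\tag{4}$$

If $Y_k\le1$, then $\mathcal P$ fits by Lemma 1(c). Hence $\|e\|\le\|v-c\|=O(\tau_k)$.

Suppose that $Y_k\ge\rho_k$. Let $\mathcal Q$ be the most probable strict refinement of $\mathcal P$, and put $b=\|v^{\mathcal Q}-c\|$. If $M$ is the number of partitions of $S$, Lemma 1(a) gives
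$$\frac{\rho_k}{2M}\le\hat w(\mathcal Q)\le Ck^{-1/2}\exp(kb^2/2).$$
Since $\alpha<1/2$, it follows that $b$ is at least a constant multiple of $\tau_k$.

Moreover, $\mathcal Q$ is at least as probable as the finest partition, so it fits. Therefore $\|v-c\|\le b+O(\tau_k)=O(b)$. By orthogonality,
$$\|v-c\|\,\|e\|\ge\langle v-c,e\rangle=\sum_{\mathcal Q'}\hat w(\mathcal Q')\|v^{\mathcal Q'}-c\|^2\ge\frac{\rho_k}{2M}\,b^2.$$
This proves (4).

**Step 3: the noise.** Let $\xi_k=X_k-\mathbb E_kX_k-\gamma a_k/4$ at regular histories, and $\xi_k=0$ otherwise. Since $|X_k|\le a_k(|r_k|+\Pi)$, there is a constant $K$ such that, at regular histories,
$$\mathbb E_k\exp(\lambda\xi_k)\le\exp\big(K\lambda^2a_k^2-\lambda\gamma a_k/4\big)\quad\text{for all }\lambda>0.$$
The right side is at most one if $a_k\le\bar a$ and $\lambda=\gamma/(4K\bar a)$.

We apply the maximal inequality for non-negative supermartingales twice. With $\bar a=2\Pi$, it shows that the partial sums of $\xi_k$ are almost surely bounded above. With $\bar a=C_0\tau_i$, it shows that the supremum below exceeds $2(\log i)/\lambda$ with probability at most $i^{-2}$. By Borel–Cantelli, almost surely for all large $i$,
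$$\sup_{j\ge i}\ \sum_{k=i}^{j-1}\xi_k\,\mathbf 1\{a_k\le C_0\tau_k\}=O(\tau_i\log i).\tag{5}$$

**Step 4: excursions.** Both $\eta_k$ and $\tau_k^2\log k$ are $o(\rho_k\tau_k)$. By (2)–(4), there is $\kappa'>0$ such that, for large $k$,
$$Y_k\ge\rho_k\quad\Rightarrow\quad Y_{k+1}-Y_k\le\xi_k-\kappa'\rho_k\tau_k.\tag{6}$$
Since $\sum_k\rho_k\tau_k=\infty$ and $Y\ge0$, we have $Y_k<\rho_k$ infinitely often.

Consider a late date $i$ with $Y_{i-1}<\rho_{i-1}$ and $Y_i\ge\rho_i$. By (3) and (4), $Y_i\le\rho_{i-1}+O(\tau_i\log i)$. Also $\tau_i\log i=o(\rho_i)$. As long as $Y_k\ge\rho_k$ for $i\le k<j$, induction on $j$ gives
$$Y_j\le2\rho_i-\kappa'\sum_{k=i}^{j-1}\rho_k\tau_k.$$
Indeed, the inductive hypothesis gives $Y_k\le1$. Then $a_k\le C_0\tau_k$, so (5) bounds the sum of the $\xi_k$ in (6).

For $j=2i$ the last sum tends to infinity with $i$, so the excursion ends before date $2i$. Throughout the excursion, $Y_j\le2\rho_i\le3\rho_j$. □

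### 5.2 Balanced Partitions

Fix an ordered partition $\mathcal P=(B_1,\dots,B_L)$. For non-empty $A\subseteq B_l$, define two averages under $p$:
$$F(A)=\mathbb E\Big[\max_{s\in\omega\cap A}\pi_\omega(s)\ \Big|\ \omega\in\Omega_l,\ \omega\cap A\ne\emptyset\Big],$$
$$D(A)=\mathbb E\Big[\min_{s\in\omega^*}\pi_\omega(s)\ \Big|\ \omega\in\Omega_l,\ \omega^*\subseteq A\Big].$$
Thus $F(A)$ is the most that $A$ can average when it is favored within its category, and $D(A)$ is the least it can average when disfavored.

**Definition 2.** $\mathcal P$ is *balanced* if:

- $F(B_{l+1})<D(B_l)$ for all $l<L$;
- $F(A)<D(B_l)$ and $F(B_l)<D(A)$ for every $l$ and every non-empty proper subset $A$ of $B_l$.

The first condition says that the ranking of categories confirms itself. The second says that a ranking within a category refutes itself. An ordering of the finest partition is balanced exactly when it is the ranking of a strict VE.

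We say that $\mathcal P$ *separates* if $\liminf_k(v_{k,s}-v_{k,j})>0$ whenever $s$ is in a better category than $j$. This holds vacuously when $L=1$.

**Theorem 3.** *Let $\mathcal P$ be balanced and the policy precise.*

*(i) Almost surely on the event that $\mathcal P$ separates, $\mathcal P$ is learned. If the policy is optimal and $\mathcal P$ is not the finest partition, then $1-w_k(\mathcal P)=k^{-1/2+o(1)}$ on this event.*

*(ii) If noise is overlapping, this event has positive probability.*

*Proof.* Charge the agent $\max_{j\in\omega^*}e_j-e_s$ for picking $s\in\omega^*$, and charge her 1 for picking outside $\omega^*$. Let $\hat\epsilon_k$ be the expected charge in period $k$, given the past.

**The drift.** Consider any policy, and work on the event $\hat\epsilon_k\to0$. Choices outside $\omega^*$ then have vanishing frequency. So the limit points of the pooled mean $c_{B_l}$ lie in $[D(B_l),F(B_l)]$.

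For $\omega\in\Omega_l$ and $t>0$, let $A_t^+=\{j\in B_l:e_j>t\}$ and $A_t^-=\{j\in B_l:e_j<-t\}$. Both are proper subsets of $B_l$, because $e\perp H_{\mathcal P}$. For $s\in\omega^*$,
$$e_s(\pi_\omega(s)-c_{B_l})=\int_0^\infty\big(\mathbf 1\{s\in A_t^+\}-\mathbf 1\{s\in A^-_t\}\big)(\pi_\omega(s)-c_{B_l})\,dt.$$
Unless $t$ or $-t$ lies between $e_s$ and $\max_{\omega^*}e$, the integrand is at most
$$J_t(\omega)=\mathbf 1\{\omega\cap A_t^+\ne\emptyset\}\Big(\max_{\omega\cap A_t^+}\pi_\omega-c_{B_l}\Big)-\mathbf 1\{\omega^*\subseteq A_t^-\}\Big(\min_{\omega^*}\pi_\omega-c_{B_l}\Big).$$
The exceptional values of $t$ have total length equal to the charge. A choice outside $\omega^*$ causes a bounded discrepancy. Hence
$$\mathbb E_kX_k\le\sum_l\int_0^\infty\sum_{\omega\in\Omega_l}p(\omega)J_t(\omega)\,dt+C\hat\epsilon_k.$$

In the inner sum, a non-empty $A_t^+$ contributes $F(A_t^+)-c_{B_l}$, and a non-empty $A^-_t$ contributes $c_{B_l}-D(A_t^-)$. Each is multiplied by a probability of at least $\min_sp_s$. By balance, both are eventually negative and bounded away from zero. At least one of the two sets is non-empty whenever $t<\max_{j\in B_l}|e_j|$. So, for a constant $\gamma>0$ and all large $k$,
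$$\mathbb E_kX_k\le-\gamma|e_k|+C\hat\epsilon_k.\tag{7}$$

**Part (i).** Call a record *$h$-separated* if $v_s-v_j\ge h>0$ whenever $s$ is in a better category than $j$. At such records, partitions that do not refine $\mathcal P$ have exponentially small probability, by Lemma 1(a). Thus $m=c+e+O(1/k)$.

Since $m=v+o(1)$, a choice outside $\omega^*$ has shortfall at least $h/2$. Therefore
$$\hat\epsilon_k=O(\epsilon_k+1/k)\quad\text{at $h$-separated records.}\tag{8}$$
If $\mathcal P$ separates, all late records are $h$-separated for some rational $h>0$. Now (7), (8) and Lemma 3 with $\alpha=0$ show that $\mathcal P$ is learned.

For an optimal policy, Lemma 2 allows every $\alpha<1/2$. Conversely, by Lemma 1(a), splitting one category in two gives a partition whose odds relative to $\mathcal P$ are at least of order $k^{-1/2}$. This proves the rate.

**Part (ii).** Take $h$ smaller than every gap $D(B_l)-F(B_{l+1})$. Consider the hybrid policy of Lemma 5 (Section A.3) that follows the given policy at $h$-separated records, and otherwise picks a maximizer of $e$ in $\omega^*$.

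For the hybrid, (8) holds at all late dates. By (7) and Lemma 3, $\hat w_k(\mathcal P)\to1$, so $\mathcal P$ fits and $v-c\to0$. The bounds on $c_{B_l}$ then make all late records $h$-separated. By Lemma 5, this has positive probability under the given policy. □

### 5.3 When Trivial Choices Carry a Large Bonus

Now suppose that every class belongs to some non-trivial menu in $\Omega$, and that
$$\pi_\omega(s)=u_\omega(s)+z\,\mathbf 1\{|\omega|=1\}.$$
Adding a constant to all payoffs is equivalent to shifting the prior means. So $z$ can also be read as a cost of choosing that the agent attributes to what she chose.

We build an ordered partition from $p$ alone. Given $B_1,\dots,B_{l-1}$, let $S_l$ be the set of remaining classes. For non-empty $A\subseteq S_l$, put
$$\phi_l(A)=\frac{\sum_{s\in A}p_s}{p\{\omega\subseteq S_l:\ \omega\cap A\ne\emptyset\}}.$$
This is the share of trivial menus in the experience of $A$ when $A$ is ranked next. Let $B_l$ maximize $\phi_l$, with value $\phi_l^*$. We call $p$ *generic* if the maximizer is unique at every stage, and write $\mathcal P^*(p)=(B_1,\dots,B_L)$.

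For non-empty $A\subseteq S_{l+1}$, the number $\phi_l(B_l\cup A)$ is a weighted average of $\phi_l^*$ and $\phi_{l+1}(A)$. Uniqueness therefore gives
$$1>\phi_1^*>\dots>\phi_L^*.$$
A last category with one member would have $\phi_L^*=1$. So $|B_L|\ge2$, and $\mathcal P^*(p)$ is not the finest partition.

**Theorem 4.** *Suppose that every class belongs to a non-trivial menu and that $p$ is generic. There is a constant $\hat z(p)$, depending only on $p$, such that the following hold almost surely whenever $z>\hat z(p)\max|u|$, for every prior of Section 2.2 and every precise policy.*

*(i) The agent learns $\mathcal P^*(p)$.*

*(ii) If the policy is optimal, for any discount factor, then $1-w_k(\mathcal P^*(p))=k^{-1/2+o(1)}$.*

*(iii) Each class in a category with several members is picked over another member with positive lower frequency.*

If $u_\omega(s)$ is a fixed quality that differs across classes, part (iii) says that she keeps choosing inferior alternatives.

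*Proof.* Let $U=\max|u|$. We show that $\mathcal P^*(p)$ is balanced and separates almost surely when $U/z$ is small.

**Balance.** For $A\subseteq B_l$, the number $F(A)$ is within $U$ of $z\phi_l(A)$. Likewise $D(A)$ is within $U$ of $z\psi_l(A)$, where $\psi_l(A)$ is the share of trivial menus in $\{\omega\in\Omega_l:\omega^*\subseteq A\}$.

We have $\psi_l(B_l)=\phi_l^*$. For a proper subset $A$, the number $\phi_l^*$ is a weighted average of $\psi_l(A)$ and $\phi_l(B_l\setminus A)$. By uniqueness, $\phi_l(A)<\phi^*_l<\psi_l(A)$. All the inequalities of Definition 2 follow for small $U/z$.

**Separation.** This step uses only $\epsilon_k\to0$. Put $x_s^*=p_s/\phi_l^*$ for $s\in B_l$. For every $A\subseteq S$,
$$\sum_{s\in A}x^*_s\le\sum_lp\{\omega\in\Omega_l:\omega\cap A\cap B_l\neq\emptyset\}\le p\{\omega:\omega\cap A\ne\emptyset\},$$
with equality when $A=B_1\cup\dots\cup B_l$. Integrating over the lower level sets of any $y\in\mathbb R^S$ gives
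$$\sum_\omega p(\omega)\min_{s\in\omega}y_s\le y\cdot x^*.\tag{9}$$
Equality holds for the vector $y^*_s=x_s^*/p_s$, which is constant on categories and increasing in $l$.

Let $y_s=x_{k,s}/p_s$ and $\underline p=\min_sp_s$. By (1) and Lemma 1(c), both $v_s$ and $m_s$ are within $U+o(1)$ of $z/y_s$. If $j$ minimizes $y$ in a menu containing $s$, then
$$y_s-y_j\le\underline p^{-2}\Big(\frac1{y_j}-\frac1{y_s}\Big)\le\frac{m_j-m_s+2U+o(1)}{z\underline p^2}.$$
With (9), this yields
$$\mathbb E_k\,y_{s_k}\le y\cdot x^*+\frac{2U}{z\underline p^2}+o(1),\qquad\mathbb E_k\,y^*_{s_k}\ge y^*\cdot x^*.$$

Put $V_k=\sum_s(x_{k,s}-x_s^*)^2/p_s$. Since $x_{k+1}=x_k+(\mathbf 1_{s_k}-x_k)/(k+1)$,
$$(k+1)V_{k+1}-kV_k\le2(y-y^*)\cdot(\mathbf 1_{s_k}-x^*)+O(1/k).$$
Summing and applying the martingale law of large numbers gives $\limsup_k V_k\le4U/(z\underline p^2)$.

So for $s\in B_l$, the limit points of $v_{k,s}/z$ are as close to $\phi^*_l$ as we wish, once $U/z$ is below a bound depending only on $p$. The $\phi_l^*$ are strictly decreasing, so $\mathcal P^*(p)$ separates. Theorem 3(i) gives parts (i) and (ii).

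**Persistent mixing.** Suppose that (iii) fails for $s\in B_l$. Along a subsequence, $s$ is then picked essentially only in the menus with $\omega^*=\{s\}$. So $v_{k,s}\to D(\{s\})>F(B_l)$ along it. This contradicts $v_s-c_{B_l}\to0$ and $\limsup c_{B_l}\le F(B_l)$. □

**Proposition 1.** *Consider distributions under which every class belongs to a non-trivial menu.*

*(a) For each support, almost every $p$ is generic.*

*(b) If $p(\omega)$ depends only on $|\omega|$, then $p$ is generic and $\mathcal P^*(p)$ has one category.*

*(c) Every partition other than the finest equals $\mathcal P^*(p)$ for a non-empty open set of generic $p$.*

*Proof.* See Section A.6. □

Apart from the exact rate, Theorems 3 and 4 use only that the learned partition and the finest one have positive prior probability. They therefore also apply when partitions are generated by sets of salient attributes. With symmetric menus and a large bonus, an agent who allows both that all attributes matter and that none does concludes that none does.

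### 5.4 When Choices Are Imprecise

The agent of Theorem 4 comes to believe that two classes are alike because she never quite treats them alike. The next result shows that this is essential.

Call the agent *committed* if in each period she selects a most probable partition, finds the available category with the highest posterior mean under that partition, and picks uniformly among its available members.

**Theorem 5.** *Let payoffs be generic.*

*(i) In the environments of Theorem 4, consider logit choice with $\beta_k\to\infty$. The partition $\mathcal P^*(p)$ is learned almost surely if $\beta_k\tau_k\to\infty$. It is learned with probability zero if $\beta_k\tau_k$ is bounded.*

*(ii) In any environment without a strict VE, a committed agent almost surely changes her selected partition infinitely often.*

*Proof.* See Section A.7. □

## 6 Conclusion

Coarse categories can result from Bayesian learning with unlimited data and no cost of complexity. When payoffs vary with the menu and the agent overlooks this, acting on a distinction can remove the evidence for it. Under the conditions of Theorem 4, the categories that remain are determined by the pattern of competition among alternatives.

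We have not shown that beliefs about categories converge in every environment. With three or more classes, we also do not know which unbalanced equilibrium partitions an exactly optimal agent can learn. Theorem 1 restricts the candidates, but the answer may depend on her prior.

## A Omitted Proofs

### A.1 Lemma 1

*Proof.* Let a category $B$ have $N$ observations with mean $\bar v$. Apart from a factor common to all partitions, its contribution to the marginal likelihood is
$$\sqrt{\frac{\nu_B}{N+\nu_B}}\ \exp\Big(\frac{N\bar v^2}2-\frac{N\nu_B}{2(N+\nu_B)}(\bar v-\mu_B)^2\Big).$$
The posterior of $\theta_B$ has mean $(N\bar v+\nu_B\mu_B)/(N+\nu_B)$ and variance $1/(N+\nu_B)$. At regular histories, $N\asymp k$ and $\bar v$ is bounded. The terms $N\bar v^2$ sum to $k\|v^{\mathcal Q}\|^2$. This proves (a) and (b).

By (a), the odds of $\mathcal Q$ relative to the finest partition are at most $Ck^{n/2}\exp(-k\|v-v^{\mathcal Q}\|^2/2)$. This is $O(k^{-2})$ if $\mathcal Q$ does not fit. Combining it with (b) gives (c). □

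### A.2 Lemma 2

*Proof.* Expectations here are the agent's, given the history and menu at date $k$. Write $m=m_k$.

She could pick a maximizer of the fixed vector $m$ forever. In period $k+t$ this earns $\mathbb E\max_{j\in\omega_{k+t}}m_j$. Any other policy earns at most that amount plus $\mathbb E|m_{k+t}-m|$. The current expected shortfall of an optimal policy is therefore at most
$$\sum_{t\ge1}\delta^t\,\mathbb E|m_{k+t}-m|.$$

Fix $j$, and let $\zeta$ be the sign of $m_{k+t,j}-m_j$. Write $\mathbb E^\theta$ for expectation when the parameter is $\theta$. Since $\theta_j-m_j$ has mean zero,
$$\mathbb E|m_{k+t,j}-m_j|=\mathbb E[(\theta_j-m_j)\zeta]=\mathbb E\big[(\theta_j-m_j)(\mathbb E^\theta\zeta-\mathbb E^m\zeta)\big].$$

The laws of the next $t$ periods under $\theta$ and under $m$ have Kullback–Leibler divergence at most $t|\theta-m|^2/2$. By Pinsker's inequality, $|\mathbb E^\theta\zeta-\mathbb E^m\zeta|\le\sqrt t\,|\theta-m|$. Lemma 1(c) now gives $\mathbb E|m_{k+t}-m|\le C\sqrt t\,\tau_k^2$. Summing over $t$ proves the first claim.

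Logit choice maximizes the expected value of $m_s$ plus $1/\beta_k$ times the entropy of the choice. That entropy is at most $\log n$, which proves the second claim. □

### A.3 Two Auxiliary Lemmas

**Lemma 4.** *Under any policy, the following hold almost surely on the event $\liminf_k w_k(\mathcal P)>0$. The partition $\mathcal P$ eventually fits. Its pooled means eventually keep a fixed order, with gaps of at least $\tau_k/2$. Finally,*
$$|m-v^{\mathcal P}|=O\big((1-w_k(\mathcal P))\tau_k+1/k\big).$$

*Proof.* The first and last claims follow from Lemma 1(b) and (c), since the pooled means of two fitting partitions differ by $O(\tau_k)$.

Let two categories have pooled means that differ by $\Delta$. By Lemma 1(a), the partition that merges them has odds at least of order $k^{1/2}\exp(-k\Delta^2/2)$ relative to $\mathcal P$. These odds are bounded, so eventually $|\Delta|\ge\tau_k/2$. One observation changes $\Delta$ by $O(\sqrt{\log k}/k)=o(\tau_k)$. Its sign is therefore eventually constant. □

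Fix a policy $\chi$, a set $\mathcal R$ of records, and an alternative policy that depends only on the record. The *hybrid* follows $\chi$ on $\mathcal R$ and the alternative elsewhere. When it consults $\chi$, it reports each past period in which the alternative was used as one with the trivial menu $\{s_k\}$. This leaves the record unchanged, so the bound $\epsilon_k$ for $\chi$ still applies on $\mathcal R$. The alternative may be arbitrary until every class has been sampled.

**Lemma 5.** *Let noise be overlapping. Consider an event, defined by the sequence of records, on which all late records lie in $\mathcal R$. If it has positive probability under the hybrid, it has positive probability under $\chi$.*

*Proof.* For some date $i$, the event retains positive probability when we require all records from $i$ onward to lie in $\mathcal R$.

On $\mathcal R$, the reported history has the same one-period transition law as the history under $\chi$. Elsewhere its transition law is absolutely continuous with respect to that under $\chi$, because $p_s>0$ and noise is overlapping. On the restricted event only the first $i$ transitions can differ. There, the law of the reported history is absolutely continuous with respect to the law under $\chi$. □

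### A.4 Theorem 1

*Proof.* **Necessity.** Suppose that $\mathcal P$ is learned, and order it as in Lemma 4. Then $m=v^{\mathcal P}+o(\tau_k)$, so a choice outside $\omega^*$ eventually has shortfall at least $\tau_k/4$. Under a precise policy, such choices have vanishing frequency.

Let $\sigma$ be a limit point of $\bar\sigma_k$. It picks only from $\omega^*$. By (1), $g(\sigma)$ is constant on each $B_l$ and weakly decreasing in $l$.

Let $\mathcal P'$ be the partition into level sets of $g(\sigma)$, and put $d_s=-l$ for $s\in B_l$. By (G1), the map $g$ modulo $H_{\mathcal P'}$ is a submersion at $\sigma$ on the set of rules with the same support. So for small $h>0$ there is a nearby rule $\sigma'$, with that support, such that $g(\sigma')-hd\in H_{\mathcal P'}$. Then $g(\sigma')$ is constant on each $B_l$ and strictly decreasing in $l$. Hence $(\sigma',g(\sigma'))$ is a VE with indifference partition $\mathcal P$.

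**Sufficiency in (i).** Let $(\sigma^*,v^*)$ be a VE with indifference partition $\mathcal P$, and use the notation of Section 5.1. Let $\mathcal B$ be a ball of small radius $h$ about $\sigma^*$, among rules with the same support.

By (G1) and the implicit function theorem, there is $\kappa>0$, independent of small $h$, with the following property. For each $e\ne0$ we can choose $\sigma\in\mathcal B$, continuously in $e$, such that
$$g(\sigma)+\kappa h\,e/|e|\in H_{\mathcal P}.$$
The *steering* policy plays this rule. It plays $\sigma^*$ when $e$ is zero or not yet defined.

Under steering, $\bar\sigma_k$ approaches the convex set $\mathcal B$. So eventually $x_k-x(\sigma)$, $g(\sigma)-c$ and $v_k-v^*$ are all $O(h)$, with constants independent of $h$. Since $e\perp H_{\mathcal P}$,
$$\mathbb E_kX_k=\sum_se_sx_s(\sigma)(g_s(\sigma)-c_s)=\langle e,g(\sigma)-c\rangle+O(h^2)|e|=-\kappa h\frac{\|e\|^2}{|e|}+O(h^2)|e|.$$
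For small $h$, this gives (2) with $\eta_k=0$.

Because $v_k$ stays near $v^*$, partitions that do not refine $\mathcal P$ have exponentially small probability. By Lemma 3, $1-w_k(\mathcal P)=o(k^{-1/4})$. By Lemma 4, $m-c=o(k^{-1/2})$. Steering picks only from the best available category, so its expected shortfall is eventually at most $k^{-1/2}$ in every menu.

Let $\mathcal R$ be the set of records at which this last bound holds. Let $\chi$ steer on $\mathcal R$ and maximize $m$ elsewhere. Then $\chi$ is precise, and steering is a hybrid of $\chi$. By Lemma 5, $\chi$ learns $\mathcal P$ with positive probability.

**Sufficiency in (ii).** The ranking of a strict VE is balanced, so Theorem 3 applies. □

### A.5 Theorem 2

*Proof.* Identify a choice rule with the probability $q$ of picking class 1 from $\{1,2\}$. Put $G(q)=g_1(q)-g_2(q)$. With generic payoffs and no strict VE, $G(0)>0>G(1)$. The product $x_1(q)x_2(q)G(q)$ is a polynomial of degree at most two. So $G$ has a single zero $q^*$ in $[0,1]$, and $G'(q^*)<0$.

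Let $q_k$ be the empirical rule. By (1) and Lemma 1(c), $m_{k,1}-m_{k,2}=G(q_k)+o(1)$. Fix $h>0$. At dates with $q_k>q^*+h$, class 1 is picked from the binary menu with probability $o(1)$. These dates contribute $o(k)$ such picks, so $\limsup q_k\le q^*+h$. The lower bound is symmetric. Hence $q_k\to q^*$.

Now take $\mathcal P=\{S\}$. Then $e=t\,(1/x_{k,1},-1/x_{k,2})$, where $t=x_{k,1}x_{k,2}(e_1-e_2)$. If the current rule is $q$, then $\mathbb E_kX_k=t\,\Phi_k(q)$, where
$$\Phi_k(q)=\frac{x_1(q)(g_1(q)-c_S)}{x_{k,1}}-\frac{x_2(q)(g_2(q)-c_S)}{x_{k,2}}.$$
This function is affine in $q$. Since $x_k\to x(q^*)$ and $c_S\to g_1(q^*)=g_2(q^*)$, it converges to $G'(q^*)(q-q^*)$.

Let $\hat q=\mathbf 1\{t>0\}$. For some $\gamma>0$, eventually $t\,\Phi_k(\hat q)\le-\gamma|e|$. Because $m=c+e+O(1/k)$, we also have $|t|\,|q-\hat q|\le\epsilon_k+O(1/k)$. So (2) holds with $\eta_k=O(\epsilon_k+1/k)$, and Lemma 3 shows that $\{S\}$ is learned.

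The last statement follows from Theorem 1(ii). □

### A.6 Proposition 1

*Proof.* (a) Consider the first stage with two maximizers $A\ne A'$. By the averaging argument in Section 5.3, the maximum is below one. The tie reads
$$\Big(\sum_{s\in A}p_s\Big)Q_{A'}=\Big(\sum_{s\in A'}p_s\Big)Q_A,$$
where $Q_A$ and $Q_{A'}$ are non-empty sums of probabilities of non-trivial menus. Since $A\neq A'$, this is a non-trivial homogeneous polynomial equation. There are finitely many such equations, and each defines a null set.

(b) Let $P(a)$ be the probability that the menu meets a given set of $a$ classes. Then $P(0)=0$, and the increments of $P$ are non-increasing. The second increment is strictly below the first. So $a/P(a)$ is strictly increasing, and $S$ is the unique maximizer of $\phi_1$.

(c) Order the partition so that $|B_L|\ge2$, and fix $j\in B_L$. Give weight 1 to each trivial menu and weight $l|B_l|$ to the menu $B_l\cup\{j\}$. Then normalize.

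At stage $l$, the remaining non-trivial menus that meet $A$ have total weight at least
$$\sum_{i\ge l:\ A\cap B_i\ne\emptyset}i\,|B_i|\ \ge\ l\,|A|.$$
This total equals $l|A|$ exactly when $A=B_l$. So $B_l$ is the unique maximizer. The strict inequalities persist for all nearby $p$. □

### A.7 Theorem 5

*Proof.* (i) If $\beta_k\tau_k\to\infty$, the policy is precise by Lemma 2, and Theorem 4 applies.

Suppose instead that $\beta_k\tau_k$ is bounded and that $\mathcal P=\mathcal P^*(p)$ is learned. By Lemma 4, $\beta_k(m_s-m_j)\to0$ within each category. The separation step of Theorem 4 still applies, since $\epsilon_k\to0$. Hence $\beta_k(m_s-m_j)\to\infty$ when $s$ is in a better category than $j$.

The choice rule therefore converges to $\sigma^{\mathcal P}$, and $v_k\to g(\sigma^{\mathcal P})$. By (G2), this vector has distinct coordinates. That is impossible, because $\mathcal P$ fits and $|B_L|\ge2$.

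(ii) Suppose that the selected partition is eventually $\mathcal P$. Then $\liminf_k w_k(\mathcal P)>0$. Order $\mathcal P$ as in Lemma 4. By that lemma and Lemma 1(b), the agent eventually uses $\sigma^{\mathcal P}$, so $v_k\to g(\sigma^{\mathcal P})$.

This limit is constant on categories and weakly decreasing across them. By (G2), $\mathcal P$ must be the finest partition and the order must be strict. Then $(\sigma^{\mathcal P},g(\sigma^{\mathcal P}))$ is a strict VE, a contradiction. □
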